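\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\br}{\bar\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Exact Value of Coordination in Large Gaussian Sensor Networks with Adversarial Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is observed, in independent Gaussian noises of equal variance, by $M$ transmitter sensors and $K$ adversarial sensors. They share a Gaussian multiple access channel, used once per source sample under average power constraints, and the adversaries know the code. The minimax mean squared error is known when all transmitters coordinate through a secret key shared with the receiver. We determine it exactly, over all block codes, in two settings where they do not. In the first, the transmitters share no randomness. Provided the interference is not too weak and the adversaries' total amplitude is sufficiently below the transmitters', uncoded transmission is the unique optimal encoding up to an orthogonal transformation, and private keys between individual sensors and the receiver are useless. For equal powers this covers $6\le K\le M-C\sqrt M$ at every channel noise level, where $C$ depends only on the observation quality. In the second setting only $L$ transmitters coordinate. If $M$ is large and $K$, $L$ and $M-L$ are all of order $M$, a linear code of block length two is optimal. Below an explicit threshold on $L$, coordination has no value. Above it, the coordinated sensors apply a secret rotation while the others serve as decoys. One formula gives the cost in both settings, and it corrects the solutions previously proposed for them.
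\end{abstract}

\begin{IEEEkeywords}
Sensor networks, Stackelberg games, jamming, uncoded transmission, common randomness
\end{IEEEkeywords}

\section{Introduction}

Uncoded transmission is exactly optimal in the symmetric Gaussian sensor network \cite{gastpar}. Akyol, Rose and Ba\c{s}ar \cite{arb} added adversarial sensors to this network and asked how much the transmitters gain from coordination, that is, from common randomness hidden from the adversaries. Under full coordination, a secret sign makes every attack uncorrelated with the signal, and the problem reduces to that of \cite{gastpar}. Without it, the adversaries can tailor their attack to the code. The uncoordinated game is studied in \cite{arb}, and the partially coordinated game in the sequel \cite{arbl}. Their point-to-point predecessors are \cite{basar,bw}; see also \cite{bdp}. The attack that mixes cancellation with independent noise goes back to those works.

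For uncoordinated transmitters, Theorem 2 of \cite{arb} and of \cite{arbl} asserts that uncoded transmission is optimal and that the adversaries spend all their power on cancellation. The argument restricts the adversaries to a negative copy of the encoder and then applies a cut-set bound. However, that attack can be far weaker than plain noise (Remark 1). Moreover, once the adversaries cancel, the channel input is no longer a sufficient statistic of the observations, and the cut-set bound is not attained. The exact converses in \cite{gastpar,lt,tian} concern a fixed channel and do not cover an attack that depends on the code.

This paper solves both games for large networks, in the parameter ranges stated in Theorems 1 and 2. Theorem 1 shows that the uncoded encoders proposed in \cite{arb} are optimal at every block length, although the attack and the cost are in general different. Theorem 2 treats partial coordination, where the optimal code can strictly outperform both alternatives considered in \cite[Theorem 3]{arbl}. The answer has a simple form: the adversaries can cancel at most the amplitude contributed by the uncoordinated sensors, and they send noise with the remaining power. Both theorems are equalities for finite networks.

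Our converses start from the fact that nonlinear encoders combine less coherently than linear ones, a quantitative form of the maximal correlation argument in \cite{wits,gastpar,lt}. The task is to show that this loss exceeds whatever nonlinearity gains against the attack. Under strong interference, an entropy bound suffices. Under weaker interference, where the received signal-to-noise ratio can be of order $M^2$, we combine a stability estimate for Gastpar's converse with a bound that examines one sensor at a time.

\section{Problem Definition}

Logarithms are natural. For random vectors in $\mathbb R^n$ we write $\ip{X}{X'}=\frac1n\E\{X^TX'\}$ and $\|X\|^2=\ip XX$. For a possibly random matrix, $\|A\|^2=\frac1n\E\operatorname{tr}AA^T$. The norm of a function on $\mathbb R^n$ is that of its value at a standard Gaussian vector.

We use the model of \cite{arb}, scaled so that the source, the observations and the transmitter power have unit size. Fix $0<\rho<1$ and put $\br=1-\rho$. Sensor $j\in[1:M+K]$ observes
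\[
U_j=\sqrt\rho\,S+\sqrt{\br}\,W_j,
\]
where $S,W_1,\dots,W_{M+K}$ are independent $\mathcal N(0,I_n)$ vectors and $K\ge1$. The receiver observes
\[
Y=\sum_{j=1}^{M+K}X_j+Z,
\]
with independent noise $Z\sim\mathcal N(0,\nu I_n)$, $\nu>0$. The index $m$ ranges over the transmitters $[1:M]$, and $k$ over the adversaries. The power constraints are $\|X_m\|^2\le1$ and $\|X_k\|^2\le p$, with $p>0$. In the notation of \cite{arb}, $\rho=\sigma_S^2/(\sigma_S^2+\sigma_W^2)$, $p=P_A/P_T$ and $\nu=\sigma_Z^2/P_T$.

Transmitter $m$ sends a Borel function $X_m=f_m(U_m,\gamma_m)$. The first $L$ transmitters coordinate: $\gamma_1=\dots=\gamma_L=\gamma_0$, where $\gamma_0$ contains at least one fair bit. If $L=0$, we take $\gamma_0$ constant. The other transmitters may hold arbitrary private keys, or none. The keys $\gamma_0,\gamma_{L+1},\dots,\gamma_M$ are independent of each other and of all other primitive variables. The receiver knows their collection $\gamma$ and outputs a Borel function $\hat S$ of $(Y,\gamma)$.

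The adversaries know all these mappings, but not the keys. As in \cite{arb}, they may share independent randomness $\theta$ of their own, and they send $X_k=f_k(U_k,\theta)$. The cost is $J=\|S-\hat S\|^2$, and we seek
\[
J^*(n)=\inf_{\text{encoders, receiver}}\ \sup_{\text{adversaries}}J .
\]
The attacks in our converses depend only on the encoders. The results therefore also hold if the receiver is chosen after the attack.

The answer is expressed through
\[
\kappa=K\sqrt p,\qquad \Lambda=\kappa^2+\nu,\qquad Q=\br M+\Lambda,\qquad \omega=1-\br/K\ \ge\rho .
\]
Define the cancelled amplitude, the surviving amplitude and the total noise by
\begin{equation}\label{b}
b=\min\Big\{\kappa,\ M-L,\ \frac{Q}{\omega M}\Big\},\qquad a=M-b,\qquad \Omega=Q-\omega b^2,
\end{equation}
and let
\begin{equation}\label{JL}
s=\frac{\rho a^2}{\Omega},\qquad J_L=\frac1{1+s}.
\end{equation}
Lemma 1 in Appendix A gives, for all parameter values, a linear code whose cost is at most $J_L$ against every attack. Sections III and IV prove the converses, using the following three facts.

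First, we may assume $\E\{X_m|\gamma\}=0$, since subtracting this mean saves power and the receiver can restore it. We then decompose
\begin{equation}\label{dec}
X_m=A_mU_m+\phi_m(U_m)+\tilde X_m,
\end{equation}
where $A_m=\E\{X_mU_m^T|\gamma_0\}$ and the first two terms sum to $\E\{X_m|U_m,\gamma_0\}$. The three terms are uncorrelated, so $\|A_m\|^2+\|\phi_m\|^2+\|\tilde X_m\|^2\le1$. For $m>L$, the pair $(A_m,\phi_m)$ is deterministic and thus known to the adversaries.

Second, conditioning on $S$ multiplies the Hermite component of degree $d$ of a function of $U_j$ by $\rho^{d/2}$ (Mehler's formula). Hence, if $\phi(U_j)$ has zero mean and is uncorrelated with $U_j$,
\begin{equation}\label{herm}
\|\E\{\phi(U_j)|S\}\|\le\rho\|\phi\| .
\end{equation}

Third, the Gaussian rate-distortion bound gives
\begin{equation}\label{rd}
J\ge\exp\big(-\tfrac2nI(S;Y|\gamma)\big).
\end{equation}

\section{Problem Setting I: No Coordination}

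In this section $L=0$. This includes the deterministic encoders of \cite{arb}, and also allows each transmitter an unlimited private key shared with the receiver.

\begin{theorem}
There is a constant $C=C(\rho,p)$ such that, whenever
\begin{equation}\label{hyp}
\omega\Lambda\ge30\qquad\text{and}\qquad \kappa\le M-C\sqrt M,
\end{equation}
we have $J^*(n)=J_0$ for every $n$. The optimal encoders are exactly $X_m=OU_m$, with one fixed orthogonal matrix $O$ common to all transmitters. An optimal attack on them is
\begin{equation}\label{att}
X_k=(\theta-bOU_k)/K,\qquad \theta\sim\mathcal N\big(0,(\kappa^2-b^2)I\big).
\end{equation}
For $p=1$, condition \eqref{hyp} holds for all $6\le K\le M-C\sqrt M$ and all $\nu>0$.
\end{theorem}

\begin{IEEEproof}
By Lemma 1 and rotation invariance, these encoders guarantee $J_0$. Now fix arbitrary encoders. Let $\bar A$ and $\bar\phi$ be the averages of the $A_m$ and the $\phi_m$, and put $\epsilon=1-\|\bar A\|^2$. By convexity,
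\begin{equation}\label{eps}
\|\bar\phi\|^2\le\frac1M\sum_m\|X_m-A_mU_m\|^2\le\frac1M\sum_m\|X_m-\bar AU_m\|^2\le\epsilon .
\end{equation}
Set
\[
\tau=M+b^2/K,\qquad v=\br\tau,\qquad c=\rho a^2,\qquad N=\Lambda-b^2,
\]
so that $\Omega=N+v$. Since $b\le\kappa\le M$, we have $\tau\le(1+\sqrt p)M$. Also $a\ge C\sqrt M$, so $c\ge4\tau/\br$ for large $C$. We distinguish two cases.

\medskip\noindent\textbf{Case 1: $N\ge4\tau/\br$.}
The adversaries send
\[
X_k=\big(\theta-b\bar AU_k-b\bar\phi(U_k)\big)/K,
\]
with $\theta$ as in \eqref{att}. This is feasible by \eqref{eps}. Apply Lemma 2 of Appendix B with $C_m=A_m$, $C_k=-b\bar A/K$ and $\Sigma=NI$. We have $B=\sqrt c\,\bar A$ and $\sum_jC_jC_j^T\succeq\tau\bar A\bar A^T$, so we may take $\beta=v/c$. By \eqref{herm} and \eqref{eps}, $\|R\|^2\le\rho c\epsilon$ and $\sum_j\|R_j\|^2\le\tau\epsilon$. Using $\rho\br\le1/4$ and the concavity of $\psi$,
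\[
\frac2nI(S;Y|\gamma)\le\psi(c-\br c\epsilon)+\frac{5\tau\epsilon}{4N}
\le\psi(c)-\frac\epsilon N\Big(\br cN\psi'(c)-\frac{5\tau}4\Big).
\]
Here $\psi(c)=\log(1+s)$. Since $v/N\le1/4$,
\[
\frac1{cN\psi'(c)}=\Big(1+\frac vN\Big)\Big(\frac{1+v/N}{c}+\frac1N\Big)\le\frac{45\br}{64\tau}.
\]
As $64/45>5/4$, \eqref{rd} gives $J\ge J_0$. Equality forces $\epsilon=0$, hence $X_m=\bar AU_m$. The last assertion of Lemma 2 then forces $\bar A\bar A^T=I$.

\medskip\noindent\textbf{Case 2: $N<4\tau/\br$.}
Below, the bounds $O(\cdot)$ and $o(1)$ refer to $M\to\infty$ and depend only on $\rho$ and $p$. They are uniform in $n$, $K$, $\nu$, the code and $C\ge1$. Since \eqref{hyp} implies $M\ge C^2$, a large $C$ makes each $o(1)$ as small as needed.

By \eqref{b}, $\omega ba\le\Omega=O(M)$. With $a\ge\sqrt M$ this gives $b=O(\sqrt M)$, hence $a\ge M/2$, hence $b=O(1)$ and $\Lambda=O(M)$. Put $N_1=\Lambda-\omega b^2$. From $\omega b\le\br+\Lambda/M$ we get $\omega N_1\ge(1-o(1))\omega\Lambda-1$. Therefore
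\begin{equation}\label{N1}
N_1\ge28,\qquad \frac b{N_1}\le\frac{\br+\Lambda/M}{\omega N_1}\le\frac{\br}{28}+o(1).
\end{equation}

The adversaries use \eqref{att}, with $O$ the orthogonal factor in a polar decomposition of $\bar A$. Multiplying all channel inputs and the output by $O^T$, we may assume $O=I$ and $\bar A\succeq0$. Then
\[
Y=\sum_mX_m-\sqrt\rho\,bS+Z_1,
\]
where $Z_1\sim\mathcal N(0,N_1I)$ is independent of $(S,W_1,\dots,W_M,\gamma)$. Let $Y_0$ be the same expression with each $X_m$ replaced by $U_m$. The minimum mean squared error of $S$ given $Y_0$ is $J_0$.

Let $x_1,\dots,x_n\ge0$ be the eigenvalues of $\bar A$, and let $\avg$ denote the average over $i\in[1:n]$. We measure the distance from uncoded transmission by
\[
r=2\avg(1-x_i)=\epsilon+\avg(1-x_i)^2 .
\]
For $D_m=X_m-U_m$, the power constraint gives
\begin{equation}\label{Dm}
\ip{U_m}{D_m}\le-\tfrac12\|D_m\|^2,\qquad \frac1M\sum_m\|D_m\|^2\le r .
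\end{equation}

\emph{Step 1: The excess cost.}
Let
\[
T=\E\{S|U_1,\dots,U_M\}=\frac1{\alpha_0}\sum_mU_m,\qquad \alpha_0=\frac{\br+\rho M}{\sqrt\rho}.
\]
The error $S-T$ has variance $d_0=\br/(\br+\rho M)$, and $T$ has variance $\sigma^2=1-d_0$. The vector $Z_2=Z_1-\sqrt\rho\,b(S-T)$ is independent of $(U_1,\dots,U_M,\gamma)$ and has variance $N_2=N_1+o(1)$. With $\alpha=\alpha_0-\sqrt\rho\,b$,
\[
Y=\sum_mX_m-\sqrt\rho\,bT+Z_2,\qquad Y_0=\alpha T+Z_2 .
\]
Write $T=gY_0+e$ with $e$ independent of $Y_0$. Then
\[
g=\frac{\alpha\sigma^2}{\|Y_0\|^2}\le\frac1\alpha,\qquad d:=\|e\|^2=\frac{\sigma^2N_2}{\|Y_0\|^2}\le\frac{N_2}{\alpha^2}.
\]
Also write $S-T=-qZ_2+E$, where $q=\sqrt\rho\,bd_0/N_2$ and $E$ is independent of $(U_1,\dots,U_M,\gamma,Z_2)$. Substituting $Z_2=(1-\alpha g)Y_0-\alpha e$ gives
\[
S=\chi\big(gY_0+(1+\mu)e\big)+E,\qquad \chi=1-\frac{qN_2}{\alpha\sigma^2},\qquad 1+\mu=\frac{1+\alpha q}{\chi}.
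\]
Here $\chi=1-o(1)$ and $\alpha q\le\br b/N_1$. By \eqref{N1},
\begin{equation}\label{mu}
0\le\mu\le\br^2/27 .
\end{equation}

Take any receiver of finite cost, and put
\[
H=\hat S/\chi,\qquad u=H-gY_0,\qquad y=\frac{\ip eu}{d},\qquad \delta=\frac{\|u\|^2}d-2y .
\]
Expanding squares, we obtain
\begin{equation}\label{exc}
\|T-H\|^2=d(1+\delta),\qquad J-J_0=\chi^2d\,(\delta-2\mu y).
\end{equation}
Thus $\delta$ is the relative loss in estimating $T$, and $2\mu y$ is what the code may gain because $Z_2$ is correlated with $S$. We bound the two in turn.

\emph{Step 2: The loss.} We claim that
\begin{equation}\label{loss}
\delta\ge\br\,r/3.1 .
\end{equation}
The vector $X_\perp=\sum_m(X_m-\bar AU_m)$ is uncorrelated with $T$, because $\E\{T|U_m,\gamma\}=\sqrt\rho\,U_m$. Its summands are independent given $S$, and $\E\{X_\perp|S\}=M\E\{\bar\phi(U_1)|S\}$. By \eqref{herm} and \eqref{eps}, $\|X_\perp\|^2\le(\rho^2M^2+M)\epsilon$.

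Put $P=\alpha_0^2\sigma^2=M(\br+\rho M)$ and $\lambda=\sqrt\rho\,b/\alpha_0$, and define
\[
w(x)=\sqrt{(x-\lambda)^2+N_2/P}.
\]
Both $\lambda$ and $N_2/P$ are $o(1)$. We have $Y=\alpha_0(\bar A-\lambda I)T+X_\perp+Z_2$. In an eigenbasis of $\bar A$, the diagonal entries of $\Cov(Y)/P$ are therefore
\[
t_i^2=w(x_i)^2+z_i,\qquad z_i\ge0,\qquad \avg z_i\le(\rho+o(1))\epsilon,
\]
while $\|Y_0\|^2=Pw(1)^2$.

Now $I(T;Y|\gamma)\le h(Y)-h(Z_2)$. The rate-distortion bound for $T$ and the Gaussian maximum entropy bound give $1+\delta\ge\|Y_0\|^2/(\det\Cov Y)^{1/n}$. By Hadamard's inequality,
\[
\delta\ge\log(1+\delta)\ge2\avg\log\frac{w(1)}{t_i}\ge2\avg\Big(1-\frac{t_i}{w(1)}\Big).
\]
With $\Xi=\avg(t_i-w(1))^2$, this becomes
\begin{equation}\label{stab}
w(1)^2\delta\ge\avg\big(w(1)^2-t_i^2\big)+\Xi\ge(\br-o(1))\epsilon-\lambda r+\Xi .
\end{equation}
Since $w$ is convex and $x_i\ge0$,
\[
\big(w(1)-w(0)\big)|1-x_i|\le|w(1)-w(x_i)|\le|w(1)-t_i|+\sqrt{z_i}.
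\]
Here $w(0)=o(1)$ and $w(1)=1+o(1)$. Hence $\avg(1-x_i)^2\le(2+o(1))(\Xi+\epsilon)$, and so $r\le(3+o(1))(\epsilon+\Xi)$. Inserting this in \eqref{stab} gives $\delta\ge(\br/3-o(1))r$, which proves \eqref{loss}.

\emph{Step 3: The gain.}
Let $\zeta_m=W_m/\sqrt{\br}-Z_1/N_1$. Direct calculation gives $\ip{\zeta_m}{Y_0}=0$ and $\ip{\zeta_m}{e}=\ip{\zeta_m}{T}=1/\alpha_0$. The average of the $\zeta_m$ is a scalar linear combination of $S,T,Z_1$, and hence of the independent vectors $Y_0,e,E$. It therefore equals $e/(\alpha_0d)$ plus a multiple of $E$. As $E$ is independent of $H$,
\begin{equation}\label{y}
y=\frac{\ip eH}{d}=\frac{\alpha_0}M\sum_m\ip{\zeta_m}{H}.
\end{equation}

Fix $m$. Let $\Gamma$ consist of $S$, $\gamma$ and the observation noises of the other transmitters. Put
\[
\xi=\sqrt{\br}\,W_m+Z_1+D_m,\qquad \Delta=\E\{\zeta_m|\Gamma,\xi\}.
\]
Lemma 3 of Appendix C gives $\|\Delta\|\le\ell\|D_m\|$, where $\ell^2=3/(2\br N_1)$. Both $Y$ and $Y_0+D_m$ are functions of $(\Gamma,\xi)$. Hence so is $u-gD_m=H-g(Y_0+D_m)$. Moreover $\ip{\zeta_m}{D_m}=\ip{U_m}{D_m}$, since $\E\{\zeta_m|U_m,\gamma\}=U_m$. By \eqref{Dm},
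\[
\ip{\zeta_m}H=g\ip{U_m}{D_m}+\ip{\Delta}{u-gD_m}
\le\ell\|D_m\|\|u\|+g\big(\ell-\tfrac12\big)\|D_m\|^2 .
\]
Use $\ell-\frac12\le\ell^2/2$ and average over $m$. Then \eqref{y} gives
\[
y\le\alpha_0\ell\sqrt r\,\|u\|+\tfrac12\alpha_0g\ell^2r
\le\frac{\|u\|^2}{4d}+\big(\alpha_0^2d+\tfrac12\alpha_0g\big)\ell^2r
\le\frac{\|u\|^2}{4d}+\frac{1.6\,r}{\br}.
\]
The last step uses $\alpha_0^2d\le(1+o(1))N_1$, $\alpha_0g\le1+o(1)$ and $N_1\ge28$.

Since $\|u\|^2/d=\delta+2y$, we conclude from \eqref{loss} that
\[
2y\le\delta+6.4\,r/\br\le21\,\delta/\br^2 .
\]
Together with \eqref{mu} and \eqref{exc}, this yields $J-J_0\ge\frac29\chi^2d\,\delta\ge0$. Equality forces $r=0$ by \eqref{loss}, and then $X_m=U_m$ by \eqref{Dm}.
\end{IEEEproof}

Under full coordination the value is $J_M=(1+\rho M^2/Q)^{-1}$ \cite{gastpar}, \cite[Theorem 1]{arbl}. Comparing the two values gives the worth of coordination.

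\begin{cor}
Suppose \eqref{hyp} holds and $Q\le\omega M\kappa$. Then full coordination raises the receiver's precision by exactly
\[
\frac1{J_M}-\frac1{J_0}=\frac{\rho K}{K-1+\rho},
\]
which does not depend on $M$, the powers or the channel noise.
\end{cor}

\begin{IEEEproof}
Here $b=Q/(\omega M)$, so $\Omega=\omega ab$ and $s=\rho a/(\omega b)=\rho M^2/Q-\rho/\omega$.
\end{IEEEproof}

\begin{remark}
The attack in Theorem 2 of \cite{arb,arbl} agrees with \eqref{att} only when $b=\kappa$. For example, let $p=1$, $K=M/2$ and $M\to\infty$ with $\nu$ fixed. Pure cancellation leaves a cost of order $1/M$, whereas $J_0\to1/(1+3\rho)$.
\end{remark}

\begin{remark}
Theorem 1 allows private keys and arbitrary $\nu$, and in this generality the margin $\sqrt M$ has the right order. Let $n=1$, let $X_m=\gamma_mU_m$ with independent fair signs, and put $G=\sum_m\gamma_m$. Under any attack, $\ip S{GY}=\sqrt\rho M$ and $\|GY\|^2\le M(3\rho M+Q)$. A fixed multiple of $GY$ therefore guarantees $1-J\ge\rho M/(3\rho M+Q)$. For $\kappa<M$ and $\nu\to\infty$, we have $1-J_0\sim\rho(M-\kappa)^2/\nu$. So if $M-\sqrt M<\kappa<M$ and $\nu$ is large, this code beats $J_0$.
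\end{remark}

\begin{remark}
For deterministic encoders with $K\ge M$ and $p\ge1$, the value is $J_0=1$, as stated in \cite{arbl}. A symmetrization in the spirit of \cite{cn} proves it. Adversary $M+m$ sends $f_m(-U_{M+m})$ and the rest are silent. Then $(S,Y)$ and $(-S,Y)$ have the same law, so $\E\{S|Y\}=0$. Thus, for equal powers and deterministic encoders, the value is now known for all but $O(\sqrt M)$ values of $K$.
\end{remark}

\section{Problem Setting II: Partial Coordination}

We now let a positive fraction of the transmitters coordinate. The adversaries may be stronger than all the transmitters together.

\begin{theorem}
Fix $\rho$, $p$, $\nu$ and $0<\delta_0<1/2$. There is $M_0$ such that, whenever
\[
M\ge M_0,\qquad \delta_0M\le L\le(1-\delta_0)M,\qquad \delta_0M\le K\le M/\delta_0,
\]
we have $J^*(n)\ge J_L$ for every $n$, with equality for every even $n$. In an optimal code, the uncoordinated transmitters send $U_m$. The coordinated ones rotate each pair of samples by $+\varphi$ or $-\varphi$, according to one secret fair bit, with $\varphi$ given in Lemma 1.
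\end{theorem}

\begin{IEEEproof}
Achievability is Lemma 1. In the converse, implied constants depend only on $\rho,p,\nu,\delta_0$. By \eqref{b},
\[
b^2\le(M-L)\frac Q{\omega M}\le(1-\delta_0+o(1))\kappa^2 .
\]
Consequently $a,b$ are of order $M$, the quantities $\kappa^2-b^2$ and $\Omega$ are of order $M^2$, and $s$ is of order one. Put $\eta=\min\{1/2,\br s/6\}$ and $a_1=M-L-b\ge0$, so that $a=L+a_1$. Let $t$ be a large constant, chosen at the end.

\emph{Step 1: The attack.}
Let $\bar A_0,\bar\phi_0$ be the averages of $A_m,\phi_m$ over $m\le L$, and let $\bar A_1,\bar\phi_1$ be those over $m>L$. Let $\Pi$ project onto the eigenvectors of $\bar A_1\bar A_1^T$ with eigenvalue at most $t$. For $i=0,1$ put
\[
G_i=\Pi\bar A_i,\qquad \epsilon_i=1-\|G_i\|^2,\qquad \epsilon=\epsilon_0+\epsilon_1 .
\]
Since $\|X_m-\Pi A_mU_m\|^2\le1-\|\Pi A_m\|^2$, convexity gives
\begin{equation}\label{eps2}
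\|\bar\phi_i\|^2\le\epsilon_i,\qquad \sum_m\|X_m-\Pi A_mU_m\|^2\le M\epsilon .
\end{equation}
Define $v_1=\br(b+b^2/K)=O(M)$ and $N=\Lambda-b^2+v_1+\eta b^2\epsilon_1$. The adversaries send
\[
X_k=\frac{\theta-bG_1U_k-(1-\eta)b\bar\phi_1(U_k)}K,\qquad
\theta\sim\mathcal N\big(0,(N-\nu)I-v_1G_1G_1^T\big).
\]
They cancel the nonlinear part a little less than the linear part, and turn the saving into noise. For $M$ large in terms of $t$, the covariance of $\theta$ is at least $N_0I$, where $N_0=(\kappa^2-b^2)/2$. The power constraint holds because
\[
K^2\|X_k\|^2\le\kappa^2+\epsilon_1\big(v_1-\eta(1-\eta)b^2\big)\le\kappa^2 .
\]
Write $Z'=Z+\theta$, whose covariance is $\Sigma=NI-v_1G_1G_1^T$.

\emph{Step 2: The range of $\Pi$.}
The vector $\Pi Y$ is a function of $\Pi(Y-Z')+Z'$. Apply Lemma 2 to the latter, conditionally on $\gamma_0$, with $C_m=\Pi A_m$ and $C_k=-bG_1/K$. Then $B=\sqrt\rho\,(LG_0+a_1G_1)$. By convexity of $G\mapsto GG^T$,
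\[
\Sigma+\br\sum_jC_jC_j^T\succeq NI+\br\big(LG_0G_0^T+a_1G_1G_1^T\big)\succeq NI+\beta BB^T,
\qquad \beta=\frac{\br}{\rho a}.
\]
Put $\xi=a(L\epsilon_0+a_1\epsilon_1)$ and $z=b\sqrt{\epsilon_1}$. With norms now averaged over $\gamma_0$, the Cauchy--Schwarz inequality, \eqref{herm} and \eqref{eps2} give
\[
\|B\|^2\le\rho(a^2-\xi),\qquad
\|R\|\le\rho\big\|L\bar\phi_0+(a_1+\eta b)\bar\phi_1\big\|\le\rho(\sqrt\xi+\eta z),
\]
and $\sum_j\|R_j\|^2=O(M\epsilon)$. Since $\psi$ is concave and increasing, averaging the lemma over $\gamma_0$ yields
\[
\frac2nI(S;\Pi Y|\gamma)\le\psi(x)+O(\epsilon/M),\qquad x=\rho(a^2-\xi)+\rho^2(\sqrt\xi+\eta z)^2 .
\]
We have $N+\br a=\Omega+\eta z^2$, so $N+\beta x\ge\Omega+\eta z^2-\xi/a$. Using $s\Omega=\rho a^2$,
\begin{align*}
x-s(N+\beta x)&\le-\Big(\rho\br-\frac sa\Big)\xi+2\rho^2\eta z\sqrt\xi-(s\eta-\rho^2\eta^2)z^2\\
&\le-\Big(\frac{\rho\br}2-\frac sa\Big)\xi-\eta\Big(s-\frac{3\eta}{\br}\Big)z^2 .
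\end{align*}
Now $\xi\ge L^2\epsilon_0$, $z^2=b^2\epsilon_1$ and $3\eta/\br\le s/2$. For large $M$, the right side is thus at most a negative constant times $M^2\epsilon$. Since $N+\beta x=O(M^2)$, there is $c_1>0$, independent of $t$, such that for large $M$
\begin{equation}\label{in}
\frac2nI(S;\Pi Y|\gamma)\le\log(1+s)-c_1\epsilon .
\end{equation}

\emph{Step 3: The remaining directions.}
Let $\Pi'=I-\Pi$ have rank $\pi n$, and assume $\pi>0$, since otherwise we are done. Then $\pi\le\|\Pi'\bar A_1\|^2/t\le\epsilon/t$. By \eqref{eps2}, $\|\Pi'(Y-Z')\|\le2M\sqrt\epsilon$. The noise $\Pi'Z'$ is white with variance $N$ on this subspace, and is independent of $\Pi Z'$. The Gaussian capacity bound and the inequality $\log(1+x)\le\sqrt x$ give
\[
\frac2nI(S;\Pi'Y|\Pi Y,\gamma)\le\pi\log\Big(1+\frac{4M^2\epsilon}{\pi N}\Big)\le2M\sqrt{\frac{\pi\epsilon}N}=O\big(\epsilon/\sqrt t\big).
\]
Choose $t$ so that this is at most $c_1\epsilon$, and then choose $M_0$. Adding \eqref{in} and applying \eqref{rd} gives $J\ge J_L$.
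\end{IEEEproof}

\begin{cor}
Fix $\rho,p,\nu$, and let $M\to\infty$ with $\kappa/M\to\kappa_0\in(0,\infty)$ and $L/M\to l\in(0,1)$. The optimal cost tends to $1/(1+s_\infty)$, where
\[
s_\infty=\begin{cases}\dfrac{\rho(1-\kappa_0^2)}{\kappa_0^2},& l\le1-\kappa_0^2,\\[3mm]
\dfrac{\rho\,l^2}{\kappa_0^2-(1-l)^2},& l\ge1-\kappa_0^2 .\end{cases}
\]
If $l<1-\kappa_0^2$, a code that ignores the keys is exactly optimal for all large $M$.
\end{cor}

\begin{IEEEproof}
By \eqref{b}, $b/M\to\min\{\kappa_0^2,1-l\}$. Substitute this in \eqref{JL}. If $l<1-\kappa_0^2$, then eventually $b<M-L$, and $\varphi=0$ in Lemma 1.
\end{IEEEproof}

\begin{remark}
Theorem 3 of \cite{arbl} asserts that one should either ignore the key or silence the uncoordinated sensors. Against adversaries that coordinate, the two options give the limiting signal-to-noise ratios $\rho\max\{1-\kappa_0^2,0\}/\kappa_0^2$ and $\rho l^2/\kappa_0^2$. Both are strictly below $s_\infty$ when $l>1-\kappa_0^2$. In that range the adversaries cancel the uncoordinated sensors' contribution of $S$ completely, but doing so consumes power that would otherwise be noise. For $\kappa_0=1$ and $l=0.1$, these decoys raise the signal-to-noise ratio by a factor of more than five.
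\end{remark}

\section{Discussion and Conclusion}

In the ranges covered by Theorems 1 and 2, the degree of coordination enters the cost only through the constraint $b\le M-L$ in \eqref{b}. Keys that individual sensors share with the receiver do not change the cost. A key common to a group helps once this constraint becomes active. For the expected cost considered here, one secret bit is then as good as an unlimited key.

Several cases remain open. For equal powers and no coordination, we have not settled $1\le K\le5$ at low channel noise, or the window $M-C\sqrt M<K<M$. Theorem 2 leaves out networks in which $K$, $L$ or $M-L$ is not proportional to $M$. We have not optimized $C$ or $M_0$. It would also be of interest to treat keys that the transmitters share with each other but not with the receiver.

\appendices

\section{The Rotation Code}

Let $\mathsf J$ rotate each consecutive pair of coordinates by a right angle, and let $\gamma_0$ be a fair sign.

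\begin{lemma}
If $b=\kappa$ or $b=Q/(\omega M)$, let $\varphi=0$. Otherwise let $\cos\varphi=\omega bL/\Omega$. The encoders
\[
X_m=(\cos\varphi\,I+\gamma_0\sin\varphi\,\mathsf J)U_m\quad(m\le L),\qquad X_m=U_m\quad(m>L),
\]
with a fixed receiver that is linear in $Y$, have cost at most $J_L$ against every attack. The block length must be even only if $L>0$ and $\varphi\ne0$.
\end{lemma}

\begin{IEEEproof}
In the second case $a=L$, and the angle exists because $\omega ba\le\Omega$. Put
\[
\bar a=a-L+L\cos\varphi,\qquad F=\bar aI+\gamma_0L\sin\varphi\,\mathsf J .
\]
In both cases $F^TF=a^2I$. The receiver outputs $\hat S=gF^TY$, where $g=\sqrt\rho/(\rho a^2+\Omega)$.

Given an attack, write $X_k=-b_kU_k+X_k'$ with $\ip{X_k'}{U_k}=0$. Let $b'=\sum_kb_k\le\kappa$ and $X_A=\sum_kX_k$. Given $(U_k,\theta)$, the conditional means of $S$ and of every $U_j$ are multiples of $U_k$. Hence $X_k'$ is orthogonal to all of these vectors. It follows that $\ip{X_A}S=-\sqrt\rho\,b'$ and
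\[
\|X_A\|^2\le\rho b'^2+\br\sum_kb_k^2+K\sum_k(p-b_k^2)\le\rho b'^2+\kappa^2-\omega b'^2 .
\]
The vector $V=Y-\sqrt\rho\,FS$ equals $\sqrt\rho\,bS+X_A$ plus a noise of variance $\br M+\nu$ that is independent of $(S,X_A,\gamma_0)$. Since $(S,X_A)$ is independent of $\gamma_0$,
\[
\ip{FS}V=\bar a\sqrt\rho\,(b-b'),\qquad \|V\|^2\le\rho(b'-b)^2+Q-\omega b'^2 .
\]
Using $S-\hat S=J_LS-gF^TV$ and $\sqrt\rho\,J_L=g\Omega$, we obtain
\[
J\le J_L+2g^2(\Omega\bar a-\omega ba^2)(b'-b)-g^2a^2(\omega-\rho)(b'-b)^2 .
\]
The last term is nonpositive. In the second case the middle term vanishes by the choice of $\varphi$. In the first case it equals $2g^2a(Q-\omega Mb)(b'-b)$, which is zero if $b=Q/(\omega M)$ and nonpositive if $b=\kappa$.
\end{IEEEproof}

\section{A Mutual Information Bound}

We use the worst-case uncorrelated noise bound \cite{medard,hh}: if $V$ is Gaussian and $V'$ is uncorrelated with $V$ and has nonsingular covariance, then
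\begin{equation}\label{worst}
2I(V;V+V')\ge\log\det\Cov(V+V')-\log\det\Cov(V').
\end{equation}
Independence is not required. The bound follows by comparing the conditional entropy with that of a Gaussian vector having the covariance of the linear estimation error.

\begin{lemma}
Let $Y=\sum_j(C_jU_j+R_j)+Z'$, with deterministic matrices $C_j$. Each $R_j$ is a square integrable function of $U_j$ and an independent private key, has zero mean, and is uncorrelated with $U_j$. The noise $Z'\sim\mathcal N(0,\Sigma)$ is independent of everything else, and $\Sigma\succeq N_0I$ with $N_0>0$. Put $B=\sqrt\rho\sum_jC_j$ and $R=\E\{\sum_jR_j|S\}$. Suppose that, for some $N,\beta>0$,
\[
\Sigma+\br\sum_jC_jC_j^T\succeq NI+\beta BB^T .
\]
Then, with $\psi(x)=\log\big(1+x/(N+\beta x)\big)$,
\[
\frac2nI(S;Y|\gamma)\le\psi\big(\|B\|^2+\|R\|^2\big)+\frac{\beta\|R\|^2}N+\frac1{N_0}\sum_j\|R_j\|^2 .
\]
If all $R_j$ vanish, equality requires $BB^T$ to be a multiple of $I$.
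\end{lemma}

\begin{IEEEproof}
Write $Y=BS+R+V+R'+Z'$, where $V=\sqrt{\br}\sum_jC_jW_j$ and $R'=\sum_jR_j-R$. Each $R_j$ is uncorrelated with $S$ and with every $W_i$, because their conditional means given $(U_j,\gamma)$ are multiples of $U_j$. It follows that the five summands are mutually uncorrelated. The $R_j$ are independent given $S$, so $\|R'\|^2\le\sum_j\|R_j\|^2$.

Let $Y'=V+R'+Z'$ and $\Sigma'=\Cov Y'$. As $V$ is independent of $(S,\gamma)$,
\[
h(Y|S,\gamma)=I(V;Y'|S,\gamma)+h(Y'|V,S,\gamma)\ge I(V;Y')+h(Z').
\]
Apply \eqref{worst}, and bound $h(Y|\gamma)$ by the Gaussian entropy with covariance $\Cov Y$. This gives
\[
2I(S;Y|\gamma)\le\log\frac{\det(BB^T+\Cov R+\Sigma')}{\det\Sigma'}+\log\frac{\det(\Cov R'+\Sigma)}{\det\Sigma}.
\]
The second term is at most $n\|R'\|^2/N_0$. The first is decreasing in $\Sigma'$, so we may replace $\Sigma'$ by $NI+\beta BB^T$. Let $x_i$ be the eigenvalues of $BB^T$, and $y_i$ the diagonal entries of $\Cov R$ in a corresponding eigenbasis. By Hadamard's inequality, the first term is at most
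\[
\sum_i\log\frac{N+(1+\beta)x_i+y_i}{N+\beta x_i}\le\sum_i\Big(\psi(x_i+y_i)+\frac{\beta y_i}N\Big).
\]
Finally, $\psi'(x)=N/[(N+\beta x)(N+(1+\beta)x)]$ is positive and strictly decreasing. Jensen's inequality gives both assertions.
\end{IEEEproof}

\section{A Single-Sensor Bound}

\begin{lemma}
Let $W\sim\mathcal N(0,I)$, $Z_1\sim\mathcal N(0,N_1I)$ and $\Gamma$ be independent, with $N_1\ge24$. Let $D$ be a square integrable function of $(W,\Gamma)$. Put $\zeta=W/\sqrt{\br}-Z_1/N_1$ and $\xi=\sqrt{\br}\,W+Z_1+D$. Then
\[
\|\E\{\zeta|\Gamma,\xi\}\|^2\le\frac{3\|D\|^2}{2\br N_1}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\xi_0=\xi-D$ and $\zeta'=\zeta+G$, where $G\sim\mathcal N(0,(5/N_1)I)$ is independent of everything else. Then $\zeta'$ is independent of $(\Gamma,\xi_0)$, and has variance $\sigma_1^2=1/\br+6/N_1\le5/(4\br)$.

Given $(\Gamma,W,\zeta')$, the vector $Z_1$ is Gaussian with covariance $\frac56N_1I$. The conditional laws of $\xi$ and $\xi_0$ have this same covariance, and their means differ by $D$. The relative entropy of the law of $(\Gamma,W,\zeta',\xi)$ with respect to that of $(\Gamma,W,\zeta',\xi_0)$ is therefore $3n\|D\|^2/(5N_1)$. Discarding $W$ and using the chain rule,
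\[
\frac{3n\|D\|^2}{5N_1}\ge\E\,\mathrm{KL}\big(P_{\zeta'|\Gamma,\xi}\,\big\|\,\mathcal N(0,\sigma_1^2I)\big)\ge\frac{n\|\E\{\zeta'|\Gamma,\xi\}\|^2}{2\sigma_1^2}.
\]
The last inequality holds because, among laws with a given mean, a shifted Gaussian minimizes this relative entropy. Since $\E\{\zeta'|\Gamma,\xi\}=\E\{\zeta|\Gamma,\xi\}$, the claim follows.
\end{IEEEproof}

\end{document}
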